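# A Short Counting Proof of Spike-Time Approximate Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiles of a neuromorphic system can reconcile copies of a control parameter by exchanging labeled spike times. Ferdowsi, DehghanChenary, Tierney, and Aral proposed the SpikeTrim protocol for this task. Their main theorem concerns $n\ge3f+1$ fully connected nodes with at most $f$ Byzantine labels, paced epochs, unforgeable labels, and decoding error at most $\rho$. It gives one-step robust validity and geometric recovery, from any state, toward a disagreement of at most $\Phi_\rho=\min\{1,2\rho(n-2f)/(n-3f)\}$.

We prove this theorem, with the same assumptions and constants, by one count of sender labels. One receiver's trimmed mean is at most an average over correct labels, and another's is at least such an average. The two label sets can be chosen so that all but $b$ terms cancel, where $b$ is the actual number of faults. Validity, contraction, and the timing term follow together, without interlacing or perturbing order statistics. We also show that $\Phi_\rho$ is attained under direct updates when $b=f\ge1$, both extreme timing errors are possible, and $\Phi_\rho+5\rho\le1$.

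## 1. Introduction

A neuromorphic processor may keep one copy of a slow control value, such as a threshold reference, on each of its tiles. In the SpikeTrim protocol of Ferdowsi et al. [1], a tile announces its copy through the time of a single spike. Each receiver decodes one number per sender, discards the $f$ lowest and the $f$ highest, and moves toward the mean of the rest. The main result of [1] is its Theorem 6.4, on quantitative agreement-layer self-stabilization. It bounds both the long-run disagreement and the time needed to recover from corrupted states.

The substance of that theorem is a comparison of two trimmed means. Faulty senders give two receivers different numbers. Timing errors also change the correct numbers and their order. As a result, the retained entries may have nothing in common.

**Example 1.1 (Disjoint retained entries).** Let $n=4$, $f=1$, and $\rho=0.2$. Labels $1,2,3$ are correct, with states $(x_1,x_2,x_3)=(0.4,0.5,0.5)$. Two receivers may decode the following values. Retained entries are bold.

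| | Label 1 | Label 2 | Label 3 | Label 4 (faulty) |
|---|---|---|---|---|
| Receiver 1 | **0.4** | 0.3 | 0.7 | **0.6** |
| Receiver 2 | 0.3 | **0.5** | **0.7** | 1 |

No label and no value is retained by both. However, a one-sided bound does not have to use the retained labels. The mean of receiver 2 is at most its average over labels $\{2,3\}$, which escape its low trim. The mean of receiver 1 is at least its average over labels $\{1,2\}$, which escape its high trim. Hence the two means satisfy
$$
\mu_2-\mu_1\le\Big(\frac{x_2+x_3}{2}+\rho\Big)-\Big(\frac{x_1+x_2}{2}-\rho\Big)=\frac{x_3-x_1}{2}+2\rho .
$$

The same cancellation works for all $n\ge3f+1$. The only fact about sorting that it needs is that the $p$ smallest entries of a list have the least sum among all choices of $p$ entries, and the $p$ largest have the greatest.

This paper contributes two results.

1. **A counting proof of the main theorem.** Lemma 6.1 gives validity, contraction, and the timing term from one pair of inequalities. Theorem 6.2 deduces the recovery theorem of [1] in its original model. It covers every $n\ge3f+1$, every fault count $b\le f$, and every relaxation parameter $\beta\in(0,1]$.

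2. **One execution for both tightness questions.** Suppose that $\beta=1$, $b=f\ge1$, and both extreme timing errors are possible. A single construction attains the classical noiseless factor $f/(n-2f)$ and, when $\Phi_\rho+5\rho\le1$, the asymptotic bound $\Phi_\rho$. Tightness of $\Phi_\rho$ is not established in [1].

The model, decoder, protocol, and upper bounds are those of [1]. No proof below invokes a result from that paper or from any other.

*Paper organization.* Section 2 reviews earlier proofs. Sections 3 to 5 set out the model, the decoder, and the protocol. Section 6 contains the new argument. Section 7 discusses its scope.

## 2. Related work

### 2.1. Byzantine approximate agreement

Trimming followed by averaging goes back to Dolev et al. [2]. The rule used here belongs to the mean-subsequence-reduced family of Kieckhafer and Azadmanesh [3], and its noiseless factor $f/(n-2f)$ is classical. The amplification of reading errors by $(n-2f)/(n-3f)$ is familiar from the fault-tolerant average of Kopetz and Ochsenreiter [4].

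### 2.2. Rank and multiset arguments

We know two earlier routes to the bounded-error recurrence. The first works rank by rank, and it is the route of [1]. Each retained entry is placed between two order statistics of the decoded correct values. These are compared with the order statistics of the true states, and two shifted sums are then telescoped. Validity has its own lemma. Similar rank inequalities appear in robust learning [5, Lemma 2]. A recent formalization uses them to bound the retained entries of a single receiver by distinct honest entries [6, Section 4.2].

The second route compares multisets, following [2]. Its shortest form known to us is that of Ben-Or, Dolev, and Hoch [7, Remark 4.1], for exact messages. It rests on two facts. Trimming does not increase the number of entries in which two multisets differ, and retained entries lie in the correct range. Noisy views can differ in every entry, so a third fact is needed, namely the stability of order statistics under perturbation. Khanchandani and Lenzen [8, Section 4.1] pass from exact to noisy messages in this way for the midpoint rule.

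### 2.3. Label-counting arguments

Our proof is a quorum-intersection argument, and its ingredients have precedents in clock synchronization. Lamport and Melliar-Smith [9] compare two untrimmed averages sender by sender. The closest precedent, as we recall it, is in Miner's verification of the fault-tolerant midpoint [10]. There the pigeonhole principle supplies one correct clock that escapes the low trim of one reader and the high trim of another. We count such labels and extend them to two sets whose averages bound the trimmed means. We are not aware of an earlier proof that treats the trimmed mean in this way.

## 3. The spike-time interface and agreement task

This section restates the model of [1].

### 3.1. Nodes, epochs, and admission

There are $n$ labeled nodes, and each can send to every other. A fixed set of $b\le f$ nodes is Byzantine. The remaining $n-b$ nodes form the correct set $\mathcal C$. A Byzantine node may send any events to any receiver, but only under its own label.

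Time is divided into epochs of length $T$. In each epoch, a receiver admits only the earliest event of each label. A label with no admitted event is assigned a fixed sentinel value $\sigma\in[0,1]$.

### 3.2. Timing model and guards

A correct node $j$ enters epoch $r$ with state $x_j(r)\in[0,1]$. It fires at time $rT+g+Lx_j(r)$, where $0<g<T/2$ and $L=T-2g$. A correct receiver $i$ records the time
$$
\widehat t_{ij}(r)=rT+g+Lx_j(r)+d_{ij}(r)+e_{ij}(r).
$$
The delay and the timestamp error satisfy $0\le d_{ij}(r)\le D$ and $|e_{ij}(r)|\le\eta$, with $D+\eta<g$. The receiver knows a nominal delay $\bar d_{ij}$ such that $|d_{ij}(r)-\bar d_{ij}|\le\delta_d$.

From each admitted event the receiver computes $s_{ij}(r)=\widehat t_{ij}(r)-rT-g-\bar d_{ij}$. For a correct sender this gives
$$
s_{ij}(r)=Lx_j(r)+z_{ij}(r),\qquad |z_{ij}(r)|\le\omega:=\delta_d+\eta. \tag{1}
$$

### 3.3. Clean epochs and recovery

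A transient fault may corrupt states, counters, and buffers. A later epoch is *clean* if the assumptions above hold, its admission records start empty, and no event from the corrupted period can be admitted. All epochs from some $r_0$ onward are assumed clean. After clipping, the states at $r_0$ are arbitrary numbers in $[0,1]$. An execution without corruption has $r_0=0$.

Write
$$
m(r)=\min_{i\in\mathcal C}x_i(r),\qquad M(r)=\max_{i\in\mathcal C}x_i(r),\qquad R(r)=M(r)-m(r).
$$
*Robust validity* with radius $\rho$ means that every correct update lies in $[m(r)-\rho,M(r)+\rho]\cap[0,1]$. The agreement task is to keep this property while making $R(r)$ small.

## 4. One-spike decoding

Let $\operatorname{clip}(v)=\min\{1,\max\{0,v\}\}$. The decoder of [1] and its radius are
$$
\operatorname{Dec}(s)=\frac12\Big[\operatorname{clip}\Big(\frac{s-\omega}{L}\Big)+\operatorname{clip}\Big(\frac{s+\omega}{L}\Big)\Big],
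\qquad
\rho=\min\Big\{\frac12,\frac{\omega}{L}\Big\}.
$$
The short proofs in this section and the next follow [1]. They are included for completeness.

**Lemma 4.1 (Decoding radius).** *If $s=Lx+z$ with $x\in[0,1]$ and $|z|\le\omega$, then $|\operatorname{Dec}(s)-x|\le\rho$. No function of $s$ has a smaller worst-case error on this channel.*

*Proof.* The two clipped numbers enclose $x$ and differ by at most $\min\{1,2\omega/L\}=2\rho$. Their midpoint is therefore within $\rho$ of $x$. Conversely, both $x=0$ and $x=2\rho$ can produce $s=L\rho$, and any estimate misses one of them by at least $\rho$. ∎

## 5. The SpikeTrim protocol

Fix $\beta\in(0,1]$ and put $p=n-2f$. In epoch $r$, a correct node $i$ acts as follows.

1. It clips its state, resets its admission records, and fires its spike.
2. It sets $y_{ii}=x_i(r)$. For $j\ne i$, it sets $y_{ij}=\operatorname{Dec}(s_{ij}(r))$ if it admitted an event from $j$, and $y_{ij}=\sigma$ otherwise.
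3. It sorts the labels by increasing $y_{ij}$, breaking ties arbitrarily. The *low trim* removes the first $f$ labels and the *high trim* removes the last $f$. The mean of the remaining $p$ entries is $\mu_i$.
4. It sets $x_i(r+1)=\operatorname{clip}\big((1-\beta)x_i(r)+\beta\mu_i\big)$.

The case $\beta=1$ is the *direct update*.

**Lemma 5.1 (Decoded entries).** *In a clean epoch, each correct receiver $i$ has exactly one entry $y_{ij}\in[0,1]$ for each label $j$, and*
$$
|y_{ij}-x_j(r)|\le\rho\qquad\text{for all }j\in\mathcal C. \tag{2}
$$

*Proof.* Step 2 defines one entry in $[0,1]$ per label, and the receiver's own entry is exact. The spike of any other correct node is recorded at an offset in $[g-\eta,\,T-g+D+\eta]\subset(0,T)$. No other event in the epoch carries that label, so the spike is admitted. Equation (1) and Lemma 4.1 give (2). ∎

## 6. Convergence and agreement-layer self-stabilization

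### 6.1. Comparing two receivers

Fix a clean epoch and omit its index.

**Lemma 6.1 (Overlapping averages).** *Assume $n\ge3f+1$. For all correct receivers $i$ and $i'$, possibly equal,*
$$
m-\rho\le\mu_i\le M+\rho
\qquad\text{and}\qquad
\mu_i-\mu_{i'}\le\frac bp\,R+2\rho .
$$

*Proof.* Let $A$ be the set of correct labels that escape the low trim of $i$. Let $A'$ be the set of correct labels that escape the high trim of $i'$. Each trim removes $f$ labels, so
$$
|A|,\,|A'|\ge n-b-f\ge p,\qquad |A\cap A'|\ge n-b-2f=p-b>0 .
$$
Take $p-b$ labels from $A\cap A'$ and extend them to sets $P\subseteq A$ and $Q\subseteq A'$ of size $p$.

Receiver $i$ averages the $p$ smallest entries that escape its low trim. Receiver $i'$ averages the $p$ largest entries that escape its high trim. With (2), this gives
$$
\mu_i\le\frac1p\sum_{j\in P}y_{ij}\le\frac1p\sum_{j\in P}x_j+\rho,
\qquad
\mu_{i'}\ge\frac1p\sum_{j\in Q}y_{i'j}\ge\frac1p\sum_{j\in Q}x_j-\rho. \tag{3}
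$$
Every $x_j$ here lies in $[m,M]$, so the case $i'=i$ proves the first claim. For the second, subtract the two bounds. The $p-b$ shared terms cancel, which leaves $b$ differences of correct states, each at most $R$. ∎

### 6.2. Validity, contraction, and recovery

For $n\ge3f+1$, define
$$
q=1-\beta\,\frac{n-3f}{n-2f},\qquad
F=\frac{2\rho(n-2f)}{n-3f},\qquad
\Phi_\rho=\min\{1,F\}.
$$
Then $q=1-\beta+\beta f/p\in[0,1)$ and $(1-q)F=2\beta\rho$. The next statement contains Theorem 6.4 of [1], together with Lemma 5.2 and Theorem 6.3 of that paper.

**Theorem 6.2 (Quantitative agreement-layer self-stabilization).** *Assume $n\ge3f+1$, $b\le f$, and $\beta\in(0,1]$. Let every epoch $r\ge r_0$ be clean. From any states at $r_0$, SpikeTrim has the following properties.*

*(a) For all $r\ge r_0$ and $i\in\mathcal C$,*
$$
x_i(r+1)\in[m(r)-\beta\rho,\,M(r)+\beta\rho]\cap[0,1].
$$
*In particular, robust validity holds.*

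*(b) For all $r\ge r_0$,*
$$
R(r+1)\le\Big(1-\beta+\frac{\beta b}{n-2f}\Big)R(r)+2\beta\rho\le qR(r)+2\beta\rho .
$$

*(c) The range satisfies $\limsup_{k\to\infty}R(r_0+k)\le\Phi_\rho$. For every $\varepsilon>0$, the bound $R(r_0+k)\le\varepsilon+\Phi_\rho$ holds for all $k\ge k_\varepsilon$, where*
$$
k_\varepsilon=
\begin{cases}
0&\text{if }R(r_0)\le\varepsilon,\\[2pt]
1&\text{if }R(r_0)>\varepsilon\text{ and }q=0,\\[2pt]
\Big\lceil\dfrac{\log(R(r_0)/\varepsilon)}{-\log q}\Big\rceil&\text{otherwise.}
\end{cases}
$$

*Proof.* Both $x_i(r)$ and $\mu_i$ lie in $[0,1]$, so $x_i(r+1)=(1-\beta)x_i(r)+\beta\mu_i$. The first claim of Lemma 6.1 now gives (a). The second gives
$$
x_i(r+1)-x_{i'}(r+1)\le(1-\beta)R(r)+\beta\Big(\frac bp\,R(r)+2\rho\Big)
$$
for all correct $i$ and $i'$. Since $b\le f$, this proves (b).

Rewrite (b) as $R(r+1)-F\le q\,(R(r)-F)$. Induction gives $R(r_0+k)\le q^kR(r_0)+(1-q^k)F$, with the convention $q^0=1$. The range also never exceeds one, so
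$$
R(r_0+k)\le q^kR(r_0)+\Phi_\rho .
$$
The term $q^kR(r_0)$ is nonincreasing, tends to zero, and is at most $\varepsilon$ at $k=k_\varepsilon$. This proves (c). ∎

The proof of the main theorem is now complete. The design criterion of [1] follows by rearrangement.

**Corollary 6.3 (Timing budget).** *Assume $n\ge3f+1$ and $0<\tau<1$. Then $\Phi_\rho\le\tau$ if and only if*
$$
L\ge\frac{2\omega(n-2f)}{\tau(n-3f)}.
$$

*Proof.* Since $\tau<1$, the condition $\Phi_\rho\le\tau$ means $\rho\le\tau(n-3f)/(2(n-2f))$. The right side is below $1/2$, so the inequality holds for $\rho$ exactly when it holds for $\omega/L$. ∎

### 6.3. Tightness under direct updates

Say that *extreme errors are possible* if the error in (1) can be chosen as $+\omega$ or $-\omega$ separately on each link and in each epoch. This holds in the uncalibrated model of [1], where $\bar d_{ij}=\delta_d=D/2$. The construction below adds timing errors to the two-level example in [1, Theorem 6.2].

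**Theorem 6.4 (Attained bounds).** *Assume $n\ge3f+1$, $b=f\ge1$, and $\beta=1$, and suppose that extreme errors are possible.*

*(a) If $\rho=0$, the factor $f/(n-2f)$ in Theorem 6.2(b) is attained.*

*(b) If $\rho>0$ and $\Phi_\rho+5\rho\le1$, some execution has $R(r)=\Phi_\rho$ in every epoch.*

*Proof.* In both cases $\rho=\omega/L$, so $\operatorname{Dec}(Lx\pm\omega)=x\pm\rho$ for $x\in[2\rho,1-2\rho]$. A faulty label can produce the entry $0$ or $1$ through the observation $-\omega$ or $L+\omega$.

Write $(a,c)$ for the configuration in which $f$ correct nodes hold $a$ and the other $p$ hold $c$. Suppose that $2\rho\le a<c\le1-2\rho$.

- Give each node holding $a$ the error $+\omega$ on all correct links and the entry $1$ from all faulty labels. Its sorted list is its own $a$, then $f-1$ copies of $a+\rho$, then $p$ copies of $c+\rho$, then $f$ ones. It moves to $c+\rho$.
- Give each node holding $c$ the error $-\omega$ and the faulty entries $0$. Its sorted list is $f$ zeros, then $f$ copies of $a-\rho$, then $p-1$ copies of $c-\rho$, then its own $c$. It moves to $c-\rho-(f/p)(c-a)$.

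The new configuration is $(c+\rho,\,c+\rho-R')$, where $R'=(f/p)|c-a|+2\rho$. If instead $2\rho\le c<a\le1-2\rho$, the reflected choices give $(c-\rho,\,c-\rho+R')$.

For (a), start from $(0,1)$. For (b), note that $\Phi_\rho=F$ and $(f/p)F+2\rho=F$. The two moves then form the cycle
$$
(2\rho,\;2\rho+F)\ \longrightarrow\ (3\rho+F,\;3\rho)\ \longrightarrow\ (2\rho,\;2\rho+F).
$$
All of these states lie in $[2\rho,1-2\rho]$ because $F+5\rho\le1$. ∎

The default parameters of [1] are $n=40$, $f=8$, $\beta=1$, and $\rho=0.025$, in the uncalibrated model. They satisfy the hypotheses of part (b). The bound $\Phi_\rho=0.075$ reported there is therefore the exact worst-case asymptotic range.

## 7. Implications and limitations

### 7.1. What the argument removes

The routes of Section 2.2 first establish facts about the entries that survive both trims. Inequality (3) uses only one trim at each receiver, and it never asks whether a faulty entry was retained. This removes the interlacing inequalities of the first route and the multiset lemma of the second. Each decoded entry is compared with the state of its own sender, so the true states are never sorted and no perturbation lemma is needed. Validity comes from the same inequality.

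Keeping the labels also handles unequal links. Suppose that (2) holds with link-specific radii $\rho_{ij}$. The error terms in (3) are then averages of $p$ radii. Lemma 6.1 and Theorem 6.2 therefore hold, with the same proofs, when $\rho$ is replaced by
$$
\max_{i\in\mathcal C}\ \max_{P\subseteq\mathcal C,\ |P|=p}\ \frac1p\sum_{j\in P}\rho_{ij}.
$$
This quantity never exceeds the maximum link radius used in [1].

### 7.2. Limitations

The results inherit the assumptions of [1]. These include a complete logical graph, a fixed faulty set, working epoch and label services, and exact arithmetic. For $\rho>0$, validity is a one-step property and permits a common drift of the correct states. Theorem 6.4 makes no claim for $\beta<1$, for $b<f$, for $f=0$, or for $\Phi_\rho+5\rho>1$. The classical necessity of $n\ge3f+1$ is a separate result, which is neither used nor reproved here.

## 8. Conclusion

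At least $n-2f-b$ correct labels escape both the low trim of one receiver and the high trim of another. Those labels cancel when the two trimmed means are bounded by averages over correct senders. In the model of [1] with $n\ge3f+1$, this count yields robust validity, the range recurrence, and the recovery bound of SpikeTrim with their original constants.

## References

[1] A. Ferdowsi, M. DehghanChenary, K. Tierney, A. Aral, A fault-tolerant spike-time interface for approximate agreement in distributed neuromorphic systems, arXiv:2608.18151 (2026).

[2] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, W. E. Weihl, Reaching approximate agreement in the presence of faults, Journal of the ACM 33 (3) (1986) 499–516.

[3] R. M. Kieckhafer, M. H. Azadmanesh, Reaching approximate agreement with mixed-mode faults, IEEE Transactions on Parallel and Distributed Systems 5 (1) (1994) 53–63.

[4] H. Kopetz, W. Ochsenreiter, Clock synchronization in distributed real-time systems, IEEE Transactions on Computers C-36 (8) (1987) 933–940.

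[5] C. Xie, O. Koyejo, I. Gupta, Phocas: dimensional Byzantine-resilient stochastic gradient descent, arXiv:1805.09682 (2018).

[6] A. Sharma, K. Parewa, S. Kumar, Mechanized verification of Byzantine-resilient gradient aggregation in federated learning, arXiv:2612.46395.

[7] M. Ben-Or, D. Dolev, E. N. Hoch, Simple gradecast based algorithms, arXiv:1007.1049 (2010).

[8] P. Khanchandani, C. Lenzen, Self-stabilizing Byzantine clock synchronization with optimal precision, arXiv:1609.09281 (2016).

[9] L. Lamport, P. M. Melliar-Smith, Synchronizing clocks in the presence of faults, Journal of the ACM 32 (1) (1985) 52–78.

[10] P. S. Miner, Verification of fault-tolerant clock synchronization systems, NASA Technical Paper 3349 (1993).
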